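# A Second-Moment Proof of Bounded Regret for Generalized Global Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shen, Zhou, Tekin and van der Schaar proved that the ad-greedy policy has bounded regret in the generalized global bandit model. We give a shorter and more elementary proof of their theorem, with its exact constants and for every horizon. The proof uses no concentration inequality and no union bound. One convexity step bounds the time of the last suboptimal play by the maxima of random walks that do not depend on the policy, and these maxima are bounded in mean by expanding a square, as in Kingman's inequality for queues. The resulting regret bound is stronger than the original. The same method proves the companion theorem for two-dimensional parameters.**

***Index Terms*—Multi-armed bandit, global parameter, greedy policy, bounded regret, random walk.**

## I. Introduction

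A small base station must choose a transmit power without knowing its surroundings. Since one propagation law governs all power levels, a measurement at any level carries information about the others. Shen, Zhou, Tekin and van der Schaar [1] modeled this situation as a *generalized global bandit* (GGB). Their main result [1, Theorem 1] is an explicit regret bound, uniformly bounded in the horizon, for a policy that never explores on purpose.

The obstacle in the analysis is that the number of samples from each arm depends on the samples themselves. The proof in [1] deals with this one slot at a time. With $K$ arms and $J$ sub-rewards, it covers an error after slot $t$ by $JK$ deviation events. It splits each event again over the $t$ possible sample counts and applies Hoeffding's inequality [2] with a count-dependent threshold. It then identifies the worst exponent and sums over time.

We instead bound the accumulated noise of each arm by a *linear* function of its sample count. The counts add up to $t$, so they disappear when these bounds are summed. What remains is a direct bound on any time at which an error can occur. This gives the following results.

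- We prove [1, Theorem 1] from first principles. The probabilistic work consists of taking the expectation of one square.
- The bound obtained on the way is linear in $K$ and does not involve $J$. It has half the original exponent in the inverse distance to the decision boundary.
- The same lemma proves the two-dimensional result [1, Theorem 2], again with its exact constants.

Section II reviews earlier work. Section III contains the model and all proofs, and Section IV concludes.

## II. Related Work

### A. Greedy Policies With a Shared Parameter

Mersereau, Rusmevichientong and Tsitsiklis [3] analyzed greedy play when the mean rewards are linear in one parameter. Atan, Tekin and van der Schaar [4], [5] treated invertible Hölder reward functions and introduced the count-weighted estimator that [1] extends. Their analysis also passes through a union of per-arm deviation events. Our deterministic inversion steps (Propositions 1 and 2, and the auxiliary contour point in Theorem 2) come from [1], [4], and are reproved here.

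More recently, Slivkins, Xu and Zuo [6] characterized when least-squares greedy play has sublinear regret. Karajgikar, Borrero and Vogiatzis [7] characterized bounded regret for maximum-likelihood greedy play under deterministic partial feedback. Both works concern estimators different from the one considered here.

### B. Maxima of Random Walks

Lemma 1 below is the two-sided form of Kingman's inequality [8]. Its proof is a finite-horizon version of his argument, which squares Lindley's recursion [9]. The relation between the largest excess of a walk over a line and its last crossing time is also classical; see Chow and Lai [10]. Our contribution is to combine these ideas with the count weights of the estimator. We know of no earlier analysis of global bandits by this route.

## III. Generalized Global Bandit Model and Regret Bounds

### A. The Baseline Formulation

We use the model of [1]. There are $K\ge2$ arms, since a single arm incurs no regret. Arm $k$ has mean reward
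$$\mu_k(\theta_*)=\sum_{j=1}^J\alpha_j\mu_{j,k}(\theta_*),$$
where the functions and weights are known and $\theta_*\in\Theta$ is unknown. A play of arm $k$ reveals $J$ sub-rewards, the $j$th having mean $\mu_{j,k}(\theta_*)$. All rewards, sub-rewards and their mean functions are normalized to $[0,1]$.

The successive observations of an arm are i.i.d. As usual, we regard them as an infinite list drawn in advance [11, Sec. 4.6]. Let $S_{j,k}(n)$ be the sum of the first $n$ values of sub-reward $j$ of arm $k$, minus $n\mu_{j,k}(\theta_*)$. This is a centered random walk whose steps have variance at most $1/4$.

Write $I_t$ for the arm played in slot $t$, and $N_k(t)$ for the number of plays of arm $k$ through slot $t$. Let $\hat X^j_{k,t}$ be the sample mean of its $j$th sub-reward, set to zero before the first play. Then
$$N_k(t)\bigl(\hat X^j_{k,t}-\mu_{j,k}(\theta_*)\bigr)=S_{j,k}(N_k(t)). \tag{1}$$

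The best arm $k^*$ at $\theta_*$ is unique, and the regret is
$$\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\bigl(\mu_{k^*}(\theta_*)-\mu_{I_t}(\theta_*)\bigr).$$
It is at most the expected number of suboptimal plays.

Both policies below choose $I_1$ uniformly at random. Afterwards they play $I_{t+1}=\arg\max_k\mu_k(\hat\theta_t)$ for an estimate $\hat\theta_t$. Let $\delta\in(0,1]$ be the distance from $\theta_*$ to the boundary of the region where $k^*$ is optimal, with $\delta=1$ if there is no boundary. Thus
$$\|\hat\theta_t-\theta_*\|<\delta\quad\Longrightarrow\quad I_{t+1}=k^*. \tag{2}$$
As in [1], whose proofs use the same implication, a point where a tie may be broken against $k^*$ must be counted as outside this region.

### B. Non-Monotonic Decomposable Reward Functions

*1) Model and Algorithm:* Let $\Theta=[0,1]$. We need only the following part of [1, Assumption 1].

*Assumption 1:* Every $\mu_{j,k}$ is continuous, and there are $D_{1,j,k}>0$ and $\gamma_{1,j,k}>1$ such that
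$$|\mu_{j,k}(\theta)-\mu_{j,k}(\theta')|\ge D_{1,j,k}|\theta-\theta'|^{\gamma_{1,j,k}}\qquad\text{for all }\theta,\theta'\in\Theta.$$

Put $\gamma_1=\max_{j,k}\gamma_{1,j,k}$ and $\bar D_1=\max_{j,k}D_{1,j,k}^{-1/\gamma_{1,j,k}}$. Taking $\theta=0$ and $\theta'=1$ shows that $\bar D_1\ge1$.

*Proposition 1:* If $y\in[0,1]$ and $\theta$ minimizes $|\mu_{j,k}(\theta)-y|$ over $\Theta$, then
$$\bigl(|\theta-\theta_*|/\bar D_1\bigr)^{\gamma_1}\le|y-\mu_{j,k}(\theta_*)|.$$

*Proof:* The range of $\mu_{j,k}$ is an interval, so its point nearest to $y$ lies between $y$ and $\mu_{j,k}(\theta_*)$. Assumption 1 now gives the claim with exponent $\gamma_{1,j,k}$. The right side is at most $1$, so the exponent may be raised to $\gamma_1$. ■

The *ad-greedy* policy [1, Algorithm 1] uses the estimates
$$\hat\theta^j_{k,t}=\arg\min_{\theta\in\Theta}|\mu_{j,k}(\theta)-\hat X^j_{k,t}|,\qquad \hat\theta_t=\sum_{j,k}\frac{N_k(t)}{Jt}\,\hat\theta^j_{k,t}.$$
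The weights in the last sum add up to $1$.

*2) Regret Analysis:* All the probability we need is in the next lemma.

*Lemma 1 (Kingman):* Let $S(n)=\xi_1+\dots+\xi_n$ have i.i.d. steps of mean zero and finite variance $v$. For every $a>0$,
$$\mathbb E\sup_{n\ge0}\bigl(|S(n)|-an\bigr)\le v/a.$$

*Proof:* Let $W=\max_{0\le n\le m}(S(n)-an)$, which is nonnegative and square integrable. Let $W'$ be the same maximum for the steps $\xi_2,\dots,\xi_{m+1}$. It has the law of $W$ and is independent of $\xi_1$.

If $W>0$, the maximum is attained at some $n\ge1$, and removing the first step gives $W+a\le\xi_1+W'$. Hence
$$W^2+2aW\le(\xi_1+W')^2,$$
which also holds when $W=0$. The right side has mean $v+\mathbb EW^2$, so $\mathbb EW\le v/(2a)$. Let $m\to\infty$ by monotone convergence, and add the same bound for $-S$. ■

Given $a>0$, let $Z_{j,k}\ge0$ denote the supremum in Lemma 1 for the walk $S_{j,k}$. Then
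$$|S_{j,k}(n)|\le an+Z_{j,k}\ \text{ for all }n\ge0,\qquad \mathbb EZ_{j,k}\le\frac1{4a}. \tag{3}$$
The first inequality holds for all $n$ at once, so a random count may be substituted for $n$.

*Theorem 1:* Under Assumption 1, put $B=K(\bar D_1/\delta)^{2\gamma_1}$ and $\alpha=2\bigl(\delta/(K\bar D_1)\bigr)^{2\gamma_1}$. For every $T\ge1$, the ad-greedy policy satisfies
$$\mathsf{Reg}(T)\le1+\min\{T-1,B\}. \tag{4}$$
Consequently, both bounds of [1, Theorem 1] hold:
$$\mathsf{Reg}(T)\le1+2JK\,\frac{e^{-\alpha}-Te^{-\alpha T}+(T-1)e^{-\alpha(T+1)}}{(1-e^{-\alpha})^2}, \tag{5}$$
$$\mathsf{Reg}(\infty)\le1+2JK\,\frac{e^{-\alpha}}{(1-e^{-\alpha})^2}. \tag{6}$$

*Proof:* Take $a=\frac12(\delta/\bar D_1)^{\gamma_1}$, and suppose that $I_{t+1}\ne k^*$ for some $t\ge1$. Apply in turn (2), convexity of $|x|^{\gamma_1}$, Proposition 1 with (1), and (3):
$$
\begin{aligned}
2at&\le t\left(\frac{|\hat\theta_t-\theta_*|}{\bar D_1}\right)^{\gamma_1}
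\le\frac1J\sum_{j,k}N_k(t)\left(\frac{|\hat\theta^j_{k,t}-\theta_*|}{\bar D_1}\right)^{\gamma_1}\\
&\le\frac1J\sum_{j,k}|S_{j,k}(N_k(t))|\le at+\frac1J\sum_{j,k}Z_{j,k}.
\end{aligned}\tag{7}
$$
Thus $t\le\tau:=\frac1{aJ}\sum_{j,k}Z_{j,k}$. There are therefore at most $1+\tau$ suboptimal plays, and $\mathbb E\tau\le K/(4a^2)=B$. Together with $\mathsf{Reg}(T)\le T$, this proves (4).

It remains to compare constants. The right side of (5) equals $1+\sum_{t=1}^{T-1}2JKte^{-\alpha t}$. Since $\alpha B=2K^{1-2\gamma_1}\le1$, each term with $t\le B$ is at least $4t/e\ge t$. If $T-1\le B$, the sum is thus at least $T-1$. Otherwise it is at least $1+2+\dots+\lfloor B\rfloor\ge B$, because $B\ge K\ge2$. This gives (5), and letting $T\to\infty$ gives (6). ■

*Remark 1:* As $\delta\to0$ with the other constants fixed, the right side of (6) is asymptotic to $\frac12JK^{4\gamma_1-1}B^2$, whereas (4) gives $1+B$. The proof also shows that $1+B$ bounds the expected time of the *last* suboptimal play.

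### C. Multi-Dimensional Global Parameters

*1) Model and Algorithm:* Now let $\Theta\subset\mathbb R^2$ have diameter at most $1$, and let $J\ge2$. Define the contours $\Psi_{j,k}(x)=\{\theta\in\Theta:\mu_{j,k}(\theta)=x\}$. We use the following parts of [1, Assumption 2].

*Assumption 2:* There is $\lambda>0$ such that, for all $k$ and all $i\ne j$:

1) If $|x-\mu_{i,k}(\theta_*)|\le\lambda$ and $|y-\mu_{j,k}(\theta_*)|\le\lambda$, then $\Psi_{i,k}(x)$ and $\Psi_{j,k}(y)$ meet in exactly one point.
2) If $\theta,\theta'\in\Psi_{i,k}(x)$ are at arc length $\ell$ along that contour, then $|\mu_{j,k}(\theta)-\mu_{j,k}(\theta')|\ge D_{1,i,j,k,x}\,\ell^{\gamma_{1,i,j,k,x}}$, for positive constants $D_{1,i,j,k,x}$ and $\gamma_{1,i,j,k,x}$.

As in [1], the quantities $\gamma=1/\max\gamma_{1,i,j,k,x}$ and $D=2(\min D_{1,i,j,k,x})^{-\gamma}$ are taken to be positive and finite.

*Proposition 2:* If $\theta,\theta'\in\Psi_{i,k}(x)$ and $j\ne i$, then
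$$\|\theta-\theta'\|\le\tfrac D2\,|\mu_{j,k}(\theta)-\mu_{j,k}(\theta')|^\gamma.$$

*Proof:* In part 2 of Assumption 2, replace $\ell$ by $\|\theta-\theta'\|\le\min\{\ell,1\}$. Then replace the exponent by its maximum and the coefficient by its minimum, and rearrange. ■

The *ad-greedy-2D* policy [1, Algorithm 2] takes a most-played arm $l$ at time $t$ and forms the $J$ contours $\Psi_{j,l}(\hat X^j_{l,t})$. If every two of them meet in exactly one point, $\hat\theta_t$ is the average of these points. Otherwise it is a random point of the region where $l$ is optimal.

*2) Regret Analysis:* We apply (3) with a different slope.

*Theorem 2:* Under Assumption 2, put $\sigma=\min\{(\delta/D)^{1/\gamma},\lambda\}$ and $\beta=2\sigma^2/K$. For every $T\ge1$, the ad-greedy-2D policy satisfies
$$\mathsf{Reg}(T)\le\min\bigl\{T,\ (K-1)(1+2J/\beta)\bigr\}. \tag{8}$$
Consequently, both bounds of [1, Theorem 2] hold:
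$$\mathsf{Reg}(T)\le1+2J(K-1)\frac{e^{-\beta}-Te^{-\beta T}+(T-1)e^{-\beta(T+1)}}{(1-e^{-\beta})^2}, \tag{9}$$
$$\mathsf{Reg}(\infty)\le1+2J(K-1)\frac{e^{-\beta}}{(1-e^{-\beta})^2}. \tag{10}$$

*Proof:* Take $a=\sigma/2$ in (3) and put $M=a^{-1}\sum_{j,k}Z_{j,k}$. Then $\mathbb EM\le JK/\sigma^2=2J/\beta$.

Suppose that $N_l(t)>M$. By (1) and (3), $|\hat X^j_{l,t}-\mu_{j,l}(\theta_*)|<\sigma\le\lambda$ for every $j$. For $i\ne j$, the contour $\Psi_{i,l}(\hat X^i_{l,t})$ therefore meets $\Psi_{j,l}(\hat X^j_{l,t})$ in a single point $p$, and meets $\Psi_{j,l}(\mu_{j,l}(\theta_*))$ in a single point $q$. The points $p,q$ share an $i$-contour, and $q,\theta_*$ share a $j$-contour. Proposition 2 gives
$$\|p-\theta_*\|\le\|p-q\|+\|q-\theta_*\|<D\sigma^\gamma\le\delta.$$
The average $\hat\theta_t$ obeys the same strict bound, so $I_{t+1}=k^*$ by (2).

Thus, once any arm has more than $M$ plays, only $k^*$ is played. Each suboptimal arm is played at most $M+1$ times, which proves (8).

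To compare constants, write the right side of (9) as $1+c\sum_{t=1}^{T-1}f(t)$, where $c=2J(K-1)\ge4$ and $f(t)=te^{-\beta t}$. The contours at the levels $\mu_{j,k}(\theta_*)\pm\lambda$ are nonempty, so $\lambda\le1/2$ and $\beta\le1/4$. Hence $cf(1)>1$, $f(2)>1$ and $f(2/\beta)\ge8e^{-2}>1$. Since $\log f$ is concave, $f\ge1$ on $[2,2/\beta]$.

If $T-1\le2/\beta$, the right side of (9) is therefore at least $T$. Otherwise it is at least
$$c(2/\beta-2)\ge c(1/\beta+2)\ge(K-1)(1+2J/\beta).$$
So (8) implies (9), and letting $T\to\infty$ gives (10). ■

### D. Switching Costs

In the proof of Theorem 1, every slot after $1+\tau$ uses $k^*$, so there are at most $1+\tau$ switches. If each switch costs $C$, the total regret of the ad-greedy policy, including these costs, is at most $(1+C)(1+B)$. We do not revisit the separate block policies of [1].

## IV. Conclusion

Both regret theorems of [1] follow from the linear bound (3), which requires only a second-moment computation. For the ad-greedy policy, the count weights turn this bound into a limit on the time of the last error, through the single chain of inequalities (7). No estimate of the error probability in an individual slot is needed.
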